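\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\crit}{\mathrm{crit}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][]{\noindent {\bf Proof #1:\;}}{\hfill $\Box$\medskip}

\title{A Short Convergence Proof for Nonsmooth Incremental Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels proved that bounded runs of an incremental method on a nonsmooth nonconvex finite sum track a differential inclusion and, under a Morse-Sard condition, converge in value and accumulate only at critical points. We give a short self-contained proof, for both prescribed and adaptive step sizes. The idea is to observe the interpolated trajectory at integer times only. A level that the observed values cross upward infinitely often is then a critical value, by a single passage to the limit. This replaces the chain transitivity theory, or the analysis of exit times, used in earlier proofs. Tracking follows from the fact that a limit of monotone functions is monotone, without weak convergence.
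\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Incremental methods minimize a finite sum
\begin{align*}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^p,
\end{align*}
by visiting each term once per epoch. They model the training of neural networks with sampling without replacement, where the $f_i$ are neither smooth nor convex. The main result of Pauwels \cite[Section 3]{pauwels} describes their long run behavior in this setting.

The proof in \cite{pauwels} has two stages. The first shows that the iterates follow solutions of a differential inclusion, using weak compactness in $L^2$ and Mazur's lemma. The second deduces convergence from the theory of internally chain transitive sets of Bena\"im, Hofbauer and Sorin \cite{bhs}. This note carries out both stages from first principles in about a page.

\subsection{Problem setting}
Each $f_i\colon\RR^p\to\RR$ is Lipschitz and comes with a search direction $d_i\colon\RR^p\to\RR^p$. Given $x_0$, epoch $K\in\NN$ of the algorithm of \cite{pauwels} starts from $z_{K,0}=x_K$, computes for $i=1,\ldots,n$
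\begin{equation}
\begin{gathered}
\hat z_{K,i-1}\in\conv\{z_{K,0},\ldots,z_{K,i-1}\},\qquad g_{K,i}=d_i(\hat z_{K,i-1}),\\
z_{K,i}=z_{K,i-1}-\alpha_{K,i}\,g_{K,i},
\end{gathered}
\label{eq:algo}
\end{equation}
and returns $x_{K+1}=z_{K,n}$. The choice of $\hat z_{K,i-1}$ is arbitrary, which accounts for minibatches and delays. There are two step size strategies.

\textbf{Prescribed steps:} the numbers $\alpha_{K,i}>0$ are given.

\textbf{Adaptive steps:} given $\beta>0$ and $v_0=\delta>0$, set $v_{K,0}=v_K$ and
\begin{align*}
v_{K,i}=v_{K,i-1}+\beta\|g_{K,i}\|^2,\qquad \alpha_{K,i}=v_{K,i}^{-1/3},\qquad v_{K+1}=v_{K,n}.
\end{align*}
The order of the terms may change at each epoch. This only permutes the sum in \eqref{eq:velocity} below.

\subsection{Contributions}
We reprove Theorem 1, Claim 4 and Corollaries 6 and 7 of \cite{pauwels}, which together form its main result. The complexity estimates given there for smooth objectives are a separate matter and are not revisited.
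\begin{itemize}
\item Convergence is obtained in two short paragraphs, by sampling the interpolated trajectory at integer times. This is the main simplification.
\item Tracking is obtained from one separating hyperplane.
\item One argument covers both step size strategies, even when the adaptive steps do not tend to zero.
\end{itemize}
We use without proof only the Arzel\`a-Ascoli theorem, strict separation of a point from a compact convex subset of $\RR^p$, and the fundamental theorem of calculus for Lipschitz functions.

\subsection{Relation to existing literature}
We know of two ways to pass from tracking to criticality of all accumulation points. The first shows that the limit set is internally chain transitive, and then that a Lyapunov function is constant on such a set \cite[Theorem 4.3 and Proposition 3.27]{bhs}. It originates in \cite{bh,benaim}, is followed in \cite{pauwels}, and remains in use \cite{llz}.

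The second is the non-escape argument \cite{ky,dr}. Its self-contained version by Davis, Drusvyatskiy, Kakade and Lee \cite[Section 3.3]{ddkl} is the simplest earlier proof we know, and the closest to ours. It follows excursions between two sublevel sets and estimates their exit times. A related repulsion property of regular values appears in \cite{blmp}. From these works we keep the idea of examining crossings of a noncritical level, which goes back at least to Nurminskii \cite{nur}, and the energy identity \eqref{eq:energy}. Our addition is to take the crossings on a fixed time grid, so that there is no excursion to follow. We have not seen this shortcut elsewhere. The closed measure approach \cite{bpr,br} has a different aim: it describes essential accumulation points without a Morse-Sard condition.

That limits of approximate solutions are solutions is classical. Filippov \cite[\S 7]{filippov} avoids weak convergence by confining velocities to a convex set, and support functions are used for this purpose in \cite[Theorem 3.1.7]{clarke} and \cite[Appendix A.2]{harks}. Our proof of Lemma \ref{lem:limit} is Filippov's argument reduced to a half-space, and we claim no novelty for its principle. The definitions and assumptions below, and the computation \eqref{eq:velocity}, come from \cite{pauwels}.

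\subsection{Preliminary results}
To epoch $K$ we attach a duration, a length and a step ratio,
\begin{align*}
h_K=\sum_{i=1}^n\alpha_{K,i},\qquad
\ell_K=\sum_{i=1}^n\alpha_{K,i}\|g_{K,i}\|,\qquad
\rho_K=\frac{\alpha_{K,1}}{\alpha_{K,n}}.
\end{align*}

\begin{assumption}\label{ass:steps}
Either the steps are adaptive, or they are prescribed, nonincreasing in the lexicographic order of $(K,i)$, and satisfy $\sum_K\alpha_{K,1}=\infty$, $\alpha_{K,1}\to0$ and $\rho_K\to1$.
\end{assumption}

\begin{claim}\label{claim:steps}
Under Assumption \ref{ass:steps}, if $\|g_{K,i}\|\le M$ for all $K$ and $i$, then
\begin{align*}
\sum_{K}h_K=\infty,\qquad \ell_K\to0,\qquad \rho_K\to1.
\end{align*}
\end{claim}
\begin{proof}
For prescribed steps, use $h_K\ge\alpha_{K,1}$ and $\ell_K\le nM\alpha_{K,1}$. For adaptive steps, $h_K\ge(\delta+(K+1)\beta nM^2)^{-1/3}$ is not summable, and
\begin{align*}
\ell_K\le v_K^{-1/3}\sum_{i=1}^n\|g_{K,i}\|,\qquad
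0\le\rho_K^3-1\le\frac{\beta}{v_K}\sum_{i=1}^n\|g_{K,i}\|^2.
\end{align*}
Both upper bounds tend to zero if $v_K\to\infty$. Otherwise $\sum_{K,i}\|g_{K,i}\|^2$ is finite, and they tend to zero again because $v_K\ge\delta$.
\end{proof}

\section{Qualitative analysis for nonsmooth objectives}
As usual in the ODE method, we turn the iterates into a curve.

\begin{definition}
Let $\tau_K=\sum_{k<K}h_k$. The interpolant of $(x_K)_{K\in\NN}$ is the curve $\bw$ which is affine on each $[\tau_K,\tau_{K+1}]$ and satisfies $\bw(\tau_K)=x_K$.\footnote{This is the convention of the proofs in \cite{pauwels}. The definition displayed there sums over $k\le K$, which moves the curve by at most $\ell_{K-1}+\ell_K\to0$ on $[\tau_K,\tau_{K+1}]$ and affects no conclusion.}
\end{definition}

\subsection{Differential inclusion setting}
A set valued map $D$ with nonempty values and closed graph is \emph{conservative} for a Lipschitz function $f$ \cite{bp} if, for every Lipschitz curve $\bx\colon[0,1]\to\RR^p$ and almost every $t$,
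\begin{align}
\frac{d}{dt}f(\bx(t))=\langle v,\dot\bx(t)\rangle\qquad\text{for all }v\in D(\bx(t)).
\label{eq:chain}
\end{align}

\begin{assumption}\label{ass:cons}
Each $f_i$ has a conservative field $D_i$ whose values lie in the closed ball of radius $M$ about $0$, and $d_i(x)\in D_i(x)$ for all $x$.
\end{assumption}
Set $D=\conv\left(\frac1n\sum_iD_i\right)$ and $\crit_F=\{x:0\in D(x)\}$. Each $D(x)$ is compact and convex. The pair $(F,D)$ satisfies \eqref{eq:chain}: average the $n$ chain rules, and note that the identity is preserved by convex combinations in $v$.

We write $S$ for the set of \emph{solutions}, that is, locally Lipschitz curves $\bx\colon\RR\to\RR^p$ with $-\dot\bx(t)\in D(\bx(t))$ for almost every $t$.

\begin{definition}[Perturbed solution]
For $\gamma\ge0$, let
\begin{align*}
D^\gamma(x)=\Big\{\frac1n\sum_{i=1}^n\lambda_i\xi_i\;:\;\xi_i\in D_i(y_i),\ \|y_i-x\|\le\gamma,\ |\lambda_i-1|\le\gamma\Big\}.
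\end{align*}
A locally Lipschitz curve $\bw\colon\RR_+\to\RR^p$ is a perturbed solution if $-\dot\bw(t)\in D^{\gamma(t)}(\bw(t))$ for almost every $t$, for some $\gamma\colon\RR_+\to\RR_+$ tending to $0$ at infinity.
\end{definition}

\subsection{Main result}
\begin{definition}[Asymptotic pseudotrajectory]
A continuous curve $\bw\colon\RR_+\to\RR^p$ is an asymptotic pseudotrajectory if, for every $T>0$,
\begin{align*}
\lim_{t\to\infty}\ \inf_{\bx\in S}\ \sup_{0\le s\le T}\|\bw(t+s)-\bx(s)\|=0.
\end{align*}
\end{definition}

\begin{assumption}[Morse-Sard]\label{ass:sard}
The set $F(\crit_F)$ has empty interior.
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass:cons}, let $\bw$ be a bounded perturbed solution.
\begin{itemize}
\item[(i)] The curve $\bw$ is an asymptotic pseudotrajectory.
\item[(ii)] If Assumption \ref{ass:sard} holds, then as $t\to\infty$ all accumulation points of $\bw(t)$ lie in $\crit_F$, and $F(\bw(t))$ converges to an element of $F(\crit_F)$.
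\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:algo}
Under Assumptions \ref{ass:steps} and \ref{ass:cons}, let $(x_K)_{K\in\NN}$ be a bounded sequence generated by \eqref{eq:algo}. Its interpolant is an asymptotic pseudotrajectory. If Assumption \ref{ass:sard} holds, all accumulation points of the sequence lie in $\crit_F$, and $F(x_K)$ converges to an element of $F(\crit_F)$.
\end{corollary}
\begin{proof}
By Claim \ref{claim:steps}, $\tau_K\to\infty$, so $\bw$ is a bounded, locally Lipschitz curve on $\RR_+$. For $t\in(\tau_K,\tau_{K+1})$,
\begin{align}
-\dot\bw(t)=\frac1n\sum_{i=1}^n\lambda_i\,d_i(\hat z_{K,i-1}),\qquad
\lambda_i=\frac{n\alpha_{K,i}}{h_K}\in[\rho_K^{-1},\rho_K].
\label{eq:velocity}
\end{align}
Both $\bw(t)$ and $\hat z_{K,i-1}$ lie in $\conv\{z_{K,0},\ldots,z_{K,n}\}$, whose diameter is at most $\ell_K$. Hence $\bw$ is a perturbed solution with $\gamma(t)=\ell_K+\rho_K-1$, which tends to $0$ by Claim \ref{claim:steps}. Apply Theorem \ref{th:main}.
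\end{proof}

\subsection{Proof of the main result}
Let $\bw$ be a bounded perturbed solution, extended by $\bw(t)=\bw(0)$ for $t<0$. It is Lipschitz on $\RR$, being locally Lipschitz with $\|\dot\bw(t)\|\le 2M$ for almost every large $t$. By the Arzel\`a-Ascoli theorem, every sequence $t_k\to\infty$ has a subsequence along which the shifts $\bw_k=\bw(t_k+\cdot)$ converge, uniformly on compact sets, to a Lipschitz curve $\bx\colon\RR\to\RR^p$. We call $\bx$ a \emph{limit curve along $(t_k)$}.

\begin{lemma}\label{lem:limit}
Every limit curve belongs to $S$.
\end{lemma}
\begin{proof}
Let $\bx=\lim\bw_k$ be differentiable at $t$, put $y=\bx(t)$, and suppose that $-\dot\bx(t)\notin D(y)$. Choose an open half-space $H=\{v:\langle u,v\rangle<c\}$ such that
\begin{align*}
D(y)\subset H\qquad\text{and}\qquad\langle u,-\dot\bx(t)\rangle>c.
\end{align*}
Then $D^\eta(y)\subset H$ for some $\eta>0$. Indeed, the $D_i$ are bounded with closed graphs, so a sequence of points of $D^{1/j}(y)\setminus H$, $j\ge1$, would accumulate at a point of $D(y)\setminus H$.

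Let $I$ be a bounded open interval around $t$ on which $\|\bx(s)-y\|\le\eta/2$. For large $k$ we have $\gamma(t_k+s)+\|\bw_k(s)-y\|\le\eta$ on $I$, hence $-\dot\bw_k(s)\in D^\eta(y)\subset H$ for almost every $s\in I$. Thus $s\mapsto\langle u,\bw_k(s)\rangle+cs$ is nondecreasing on $I$, and so is its limit. This gives $\langle u,\dot\bx(t)\rangle+c\ge0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rest}
If $\bx\in S$ and $F(\bx(0))\le F(\bx(1))$, then $\bx$ is constant on $[0,1]$ and $\bx(0)\in\crit_F$.
\end{lemma}
\begin{proof}
The chain rule for $F$ with $v=-\dot\bx(t)$ gives
\begin{align}
\int_0^1\|\dot\bx(t)\|^2\,dt=F(\bx(0))-F(\bx(1))\le0.
\label{eq:energy}
\end{align}
So $\dot\bx=0$ almost everywhere on $[0,1]$, and the inclusion reads $0\in D(\bx(0))$.
\end{proof}

\begin{proof}[of Theorem \ref{th:main}]
(i) Otherwise there are $T,\varepsilon>0$ and $t_k\to\infty$ such that each $\bw(t_k+\cdot)$ is at uniform distance at least $\varepsilon$ on $[0,T]$ from every solution. A limit curve along $(t_k)$ then contradicts Lemma \ref{lem:limit}.

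(ii) Consider the bounded sequence $a_m=F(\bw(m))$, $m\in\NN$. If $\liminf a_m<r<\limsup a_m$, there are infinitely many integers $m$ with
\begin{align*}
a_m\le r<a_{m+1}.
\end{align*}
A limit curve $\bx$ along these integers satisfies $F(\bx(0))\le r\le F(\bx(1))$. By Lemmas \ref{lem:limit} and \ref{lem:rest}, $\bx(0)=\bx(1)\in\crit_F$, so $r\in F(\crit_F)$. By Assumption \ref{ass:sard}, the open interval of such $r$ is empty. Hence $a_m$ converges to some $a$.

Now let $\bw(t_k)\to\bar x$ with $t_k\to\infty$. A limit curve $\bx$ along the integer parts $\lfloor t_k\rfloor$ satisfies $F(\bx(0))=a=F(\bx(1))$. By the same lemmas, it is constant on $[0,1]$, equal to a critical point. That point is $\bar x$, since $t_k-\lfloor t_k\rfloor\in[0,1]$ and the convergence is uniform. So every accumulation point is critical and has value $a$. Since $\bw$ is bounded, $F(\bw(t))\to a$ and $a\in F(\crit_F)$.
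\end{proof}

\subsection{Discussion of the obtained result}
\textbf{Why integer times help.} A crossing between two consecutive iterates lasts a vanishing time, so in the limit it only locates the starting point of a curve. The proof in \cite{ddkl} therefore introduces a second level, defines entrance and exit indices, and bounds the exit time from both sides. A crossing of $(a_m)$ lasts exactly one unit of time. Both of its inequalities survive in the limit, and together they are the hypothesis of Lemma \ref{lem:rest}.

The gain does not depend on the gradient structure. As in \cite{bhs}, let $V$ be continuous and nonincreasing along solutions, with $V(\bx(1))<V(\bx(0))$ unless $\bx(0)$ lies in a set $\Lambda$, and let $V(\Lambda)$ have empty interior. The crossing argument shows that $V(\bw(m))$ has a limit. By monotonicity, $V$ equals this limit on every limit curve along integers, so $V(\bw(t))$ converges. Then $V$ is constant on every limit curve, and all accumulation points lie in $\Lambda$.

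\textbf{Assumptions.} Boundedness is absent from the statement of \cite[Theorem 1]{pauwels}, but it is used in the proof and assumed in every application. Appendix \ref{sec:bounded} shows that the statement is false without it. In contrast, the hypothesis $\rho_K\to1$ on prescribed steps can be removed, as shown in Appendix \ref{sec:ratio}. The proofs above use neither appendix.

\section{Conclusion}
The convergence theorem of \cite{pauwels} rests on two facts: limits of shifted trajectories are solutions, and a solution which does not lower the objective over a unit of time rests at a critical point. Sampling at integer times leads directly from these facts to convergence. The same step applies to other algorithms whose bounded interpolants track a differential inclusion with a Lyapunov function satisfying a Morse-Sard condition.

\begin{thebibliography}{99}
\small
\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68, 1999.
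\bibitem{bh} M. Bena\"im and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8, 141--176, 1996.
\bibitem{bhs} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44, 328--348, 2005.
\bibitem{br} P. Bianchi and R. R\'ios-Zertuche. A closed-measure approach to stochastic approximation. arXiv:2112.05482.
\bibitem{blmp} J. Bolte, T. Le, \'E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.
\bibitem{bp} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 19--51, 2021.
\bibitem{bpr} J. Bolte, E. Pauwels and R. R\'ios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. \emph{J. Eur. Math. Soc.} 26, 2533--2563, 2024.
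\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 119--154, 2020. arXiv:1804.07795.
\bibitem{dr} J. C. Duchi and F. Ruan. Stochastic methods for composite and weakly convex optimization problems. \emph{SIAM J. Optim.} 28, 3229--3259, 2018.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{harks} T. Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
\bibitem{ky} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{llz} L. Lai, T. Lin and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.
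\bibitem{nur} E. A. Nurminskii. Convergence conditions for nonlinear programming algorithms. \emph{Cybernetics} 8, 1972.
\bibitem{pauwels} E. Pauwels. Incremental without replacement sampling in nonconvex optimization. \emph{J. Optim. Theory Appl.} 190, 2021. arXiv:2007.07557.
\end{thebibliography}

\appendix
\section{Boundedness cannot be omitted}
\label{sec:bounded}
Take $n=p=1$ and $F(x)=\int_0^x\cos(\pi s^2)\,ds$, which is smooth, bounded and Lipschitz, and let $D=\{F'\}$. We have $F'=-1$ at the points $\sqrt{2j+1}$, $j\in\NN$. The distance $\gamma(t)$ from $t$ to this set tends to $0$, so $\bw(t)=t$ is a perturbed solution.

By uniqueness, a solution of $\dot\bx=-\cos(\pi\bx^2)$ cannot cross the equilibria $\sqrt{j+1/2}$. For large $t$, one of them lies in $(t+1/4,t+3/4)$. No solution then satisfies both $|\bx(0)-\bw(t)|\le1/4$ and $|\bx(1)-\bw(t+1)|\le1/4$. Hence $\bw$ is not an asymptotic pseudotrajectory.

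\section{Removing the condition on step ratios}
\label{sec:ratio}
\begin{claim}
Corollary \ref{cor:algo} holds for prescribed steps without the hypothesis $\rho_K\to1$.
\end{claim}
\begin{proof}
Put $e_K=\sum_i(h_K/n-\alpha_{K,i})g_{K,i}$. The steps are nonincreasing, so $\|e_K\|\le nM(\alpha_{K,1}-\alpha_{K+1,1})$. Therefore $y_K=x_K+\sum_{k\ge K}e_k$ is well defined, and
\begin{align*}
\|y_K-x_K\|\le nM\alpha_{K,1},\qquad y_{K+1}-y_K=-\frac{h_K}{n}\sum_{i=1}^n g_{K,i}.
\end{align*}
We still have $\tau_K\to\infty$ and $\ell_K\le nM\alpha_{K,1}$. Let $\by$ interpolate $(y_K)$ at the times $\tau_K$. For $t\in(\tau_K,\tau_{K+1})$, the point $\by(t)$ is within $nM\alpha_{K,1}$ of $\bw(t)$, hence within $2nM\alpha_{K,1}$ of each $\hat z_{K,i-1}$. So $\by$ is a bounded perturbed solution, with all $\lambda_i=1$. The conclusions of Theorem \ref{th:main} hold for $\by$, and they pass to $\bw$ because $\|\by(t)-\bw(t)\|\to0$.
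\end{proof}

\end{document}
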